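# Annealed Complexity of Saddle-to-Minimum Connections below the Threshold of the Spherical p-Spin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the gradient lines that descend from index-one saddles to local minima in the pure spherical $p$-spin model, $p\ge3$. For any two distinct energies strictly below the threshold, we prove matching upper and lower bounds on the exponential growth rate of the average number of such lines. The rate is explicit: it is the complexity of pairs of stationary points at the overlap where the isolated Hessian eigenvalue of the saddle vanishes. The average is dominated by almost degenerate saddles, whose second descending line stops right next to them. Near the threshold, to leading order in the exponent, the average number of sub-threshold saddles attached to a minimum is the inverse square root of the relative abundance of minima of its energy. Consequently, all moments of order greater than two of the annealed degree distribution diverge exponentially. The lower bounds are proved for disorder averages only.

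---

A rough energy landscape can be summarized by a network. Its nodes are the local minima, and each index-one saddle is attached to the minima at which its two descending gradient lines end. For small atomic clusters this network can be enumerated. Doye found that deep minima act as hubs and that the degrees follow a power law with exponent close to 2.8 [1]. Related numerical results exist for spin glasses [2]. In mean-field models the nodes have been counted rigorously [3,4], but much less is known about the links.

For the spherical $p$-spin model, Ros, Biroli and Cammarota [5], extending [6], computed the complexity $\Sigma(\epsilon,q|\epsilon_0)$ of stationary points of energy density $\epsilon$ at overlap $q$ with a minimum of energy density $\epsilon_0$. At large overlap these points have a negative isolated eigenvalue whose eigenvector is correlated with the direction of the minimum, and they were interpreted as its barriers. Numerical solutions of dynamical mean-field equations support this interpretation [7]. At smaller overlap, saddles are rare compared with minima but still exponentially numerous. They were counted in [8]. The analysis has also been extended to triplets of points [9] and to mixed models [10].

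These counts use only local information about a saddle, which does not determine where its gradient lines end. Distant saddles vastly outnumber nearby ones, so a tiny fraction of them could supply most of the links. In this work we ask how many saddles, at any distance, actually flow to a minimum, and which of them dominate. To our knowledge this number has not been determined before.

The energy is
$$E[\mathbf s]=-\sum_{i_1,\dots,i_p=1}^N J_{i_1\dots i_p}s_{i_1}\cdots s_{i_p},\qquad |\mathbf s|^2=N,$$
where $p\ge3$ and the couplings are independent centered Gaussians of variance $1/(2N^{p-1})$. Brackets denote the disorder average. The threshold is $\epsilon_{\rm th}=-\sqrt{2(p-1)/p}$. We write $\Sigma(\epsilon)$ and $\Sigma(\epsilon,q|\epsilon_0)$ for the annealed one-point and two-point complexities, which are recalled in the Supplemental Material (SM).

An *edge* is a gradient line descending from an index-one saddle to a local minimum. Its overlap is the overlap between its two ends. Let $\mathcal N_\eta(\epsilon,\epsilon_0)$ be the number of edges whose saddle and minimum have energy densities within $\eta$ of $\epsilon$ and $\epsilon_0$. No restriction is placed on the overlap or on the length of the line.

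For $\epsilon_0<\epsilon<\epsilon_{\rm th}$, write $\epsilon=\epsilon_{\rm th}\cosh a$ and $\epsilon_0=\epsilon_{\rm th}\cosh a_0$ with $0<a<a_0$. The function
$$u(q)=\log\frac{1-q^{2p-2}}{(p-1)\,q^{p-2}(1-q^2)}$$
decreases from $+\infty$ to $0$ on $(0,1)$. Define $q_{\rm ms}$ by $u(q_{\rm ms})=a_0-a$, and set, with $q=q_{\rm ms}$,
$$I=\frac{(q^{2-p}e^{a}-e^{-a_0})(\cosh a_0-q^p\cosh a)}{p\,(1-q^2)}-\frac{a_0+a}{2}+\frac{p-2}{2}\log q. \tag{1}$$

**Theorem 1.** *For $p\ge3$ and $\epsilon_0<\epsilon<\epsilon_{\rm th}$,*
$$\lim_{\eta\to0}\lim_{N\to\infty}\frac1N\log\langle\mathcal N_\eta(\epsilon,\epsilon_0)\rangle=\Sigma(\epsilon)-I=\Sigma(\epsilon_0)+\Sigma(\epsilon,q_{\rm ms}|\epsilon_0),$$
*where the inner limit may be read as either $\liminf$ or $\limsup$.*

The average number of such edges per minimum therefore has exponent $\kappa(\epsilon|\epsilon_0)=\Sigma(\epsilon,q_{\rm ms}|\epsilon_0)$. At $q_{\rm ms}$ the isolated eigenvalue vanishes. Thus the complexity of marginal saddles, which appears in [5] as the boundary between saddles and minima, is the complexity of all the connections.

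For $p=3$, $\epsilon_0=-1.167$ and $\epsilon=-1.155$, we get $q_{\rm ms}\simeq0.603$, as tabulated in [9], and $\kappa\simeq0.0012$. The total complexity of saddles at that energy is about ten times larger. As $\epsilon_0\to\epsilon$, Eq. (1) tends to $\frac12\sinh2a-a$, the known cost of one negative eigenvalue [3].

The dominant edges have a simple geometry.

**Theorem 2.** *Under the same assumptions, for every $\delta>0$ there is $c>0$ such that, for all small $\eta$ and all large $N$, the edges violating any of the following properties contribute at most a fraction $e^{-cN}$ of $\langle\mathcal N_\eta\rangle$:*

1. *the overlap satisfies $\big||q|-q_{\rm ms}\big|\le\delta$;*
2. *the negative Hessian eigenvalue of the saddle is at least $-\delta$;*
3. *the other descending line of the saddle stays within distance $\delta\sqrt N$ of it, and loses at most $\delta N$ in energy.*

The most numerous barriers of a given extensive height thus lead almost nowhere: the descent on the far side is negligible on the scale $N$. The rare saddles of [8] at overlaps bounded away from $\pm q_{\rm ms}$ give an exponentially small share of the edges.

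Finally, we consider how connectivity grows with depth. Let $\kappa(\epsilon_0)=\sup_{\epsilon_0<\epsilon<\epsilon_{\rm th}}\kappa(\epsilon|\epsilon_0)$, and let $\deg$ be the total number of edges ending at a minimum.

**Corollary.** *For every $p\ge3$,*
$$\lim_{\epsilon_0\uparrow\epsilon_{\rm th}}\frac{\kappa(\epsilon_0)}{\Sigma(\epsilon_{\rm th})-\Sigma(\epsilon_0)}=\frac12. \tag{2}$$
*For every real $j>2$, the ratio $\langle\sum_{\rm minima}\deg^j\rangle/\langle\#\,{\rm minima}\rangle$ grows exponentially with $N$. For $j=1$ it does not.*

Equation (2) is the square-root relation between degree and rank that holds in the Barabási–Albert network [11], whose degree exponent is 3. Here it arises in a static landscape and does not depend on $p$. It does not determine the full degree distribution, since we do not exclude a heavier tail.

The proofs are in the SM. For the upper bound, we show that a gradient line below the threshold, however long, can be approximated using boundedly many gradient evaluations, at an arbitrarily small exponential cost in probability. We then bound the large deviations of every such search. This uses Gaussian conditioning as in [12]. It leads to the zero-temperature Crisanti–Sommers functional [13] without its concavity constraint, a relaxation familiar from algorithmic thresholds [14,15]. For the lower bound, we derive equations for the points where the flow can stop. They are a rigorous counterpart of the long-time equations of [7] (see also [16]). At $q_{\rm ms}$ they factorize, and we can find all their relevant solutions.

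In conclusion, below the threshold the average number of gradient connections is given by the two-point complexity at a single overlap. Two limitations remain. First, Markov's inequality transfers our upper bounds to typical samples, but our lower bounds are annealed. The replica calculation of [5] suggests that they are also typical when $\kappa$ and $\Sigma(\epsilon_0)$ are positive, which we do not prove. Second, Theorems 1 and 2 do not cover saddles within $o(1)$ of the threshold.

## Supplemental Material

Sections A and B collect the Kac–Rice formulas and the properties of $I$. Sections C and D prove the upper bound in Theorem 1, and Sections E and F prove the lower bound. Section G proves Theorem 2 and the Corollary.

### A. Notation and Kac–Rice formula

We work on the unit sphere with $H(x)=-\sqrt2\,E[\sqrt Nx]/N$, whose covariance is $\xi(x\cdot x')/N$ with $\xi(s)=s^p$. Minima of $E$ are maxima of $H$, so edges now go upward. The Riemannian gradient and Hessian are
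$$g=\nabla H-pHx,\qquad \mathcal H=\nabla^2H|_{x^\perp}-pH .$$
We use the heights $h_0=-\sqrt2\epsilon_0$, $h_1=-\sqrt2\epsilon$ and $h_{\rm th}=-\sqrt2\epsilon_{\rm th}$ in place of energies.

Put $k=p-1$ and $\phi=(pk)^{-1/2}$. At a fixed point, $\nabla^2H|_{x^\perp}$ is a GOE matrix whose limiting semicircle law $\varrho$ has edge $\mu_{\rm th}=ph_{\rm th}=2/\phi$. For $\mu>\mu_{\rm th}$, the functions $\chi(\mu)=\int(\mu-\lambda)^{-1}d\varrho$ and $\Omega(\mu)=\int\log(\mu-\lambda)\,d\varrho$ satisfy
$$\mu=\chi^{-1}+pk\chi,\qquad \Omega=\tfrac12pk\chi^2-\log\chi .$$
We write $\mu_i=ph_i$, $\chi_i=\chi(\mu_i)$ and $\Omega_i=\Omega(\mu_i)$. Thus $\chi_0=\phi e^{-a_0}$ and $\chi_1=\phi e^{-a}$. We fix $\gamma=(\mu_1-\mu_{\rm th})/5$. Constants never depend on $N$.

Let $\mathbb P_1$ be the law conditioned on $\nabla H(x_1)=\mu_1x_1$. Let $\mathbb P_{01}$ be conditioned also on $\nabla H(x_0)=\mu_0x_0$, where $x_0\cdot x_1=q$. For a nonnegative rotation-invariant weight $W$, the Kac–Rice formula for sums over stationary points reads [3,4]
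$$\Big\langle\sum_{x_1}W\Big\rangle=\int dh_1\,e^{N[\Sigma(h_1)-\Omega_1]+o(N)}\big\langle|\det\mathcal H(x_1)|\,W\big\rangle_1, \tag{3}$$
$$\Big\langle\sum_{x_0,x_1}W\Big\rangle=\int dq\,dh_0\,dh_1\,e^{N[\Sigma(h_1)+\Sigma(h_0,q|h_1)-\Omega_0-\Omega_1]+o(N)}\Big\langle\prod_{i=0,1}|\det\mathcal H(x_i)|\,W\Big\rangle_{01}. \tag{4}$$
Here $W$ is supported in a compact subset of $\{h_i>h_{\rm th},\ 0<|q|<1\}$. It may depend measurably on the whole landscape, since these are coarea identities on the finite-dimensional space of couplings.

With $r=1-q^2$, $\Delta_1=\int_{q^2}^1\xi''$ and $\Delta_0=\int_{q^2}^1(1-s)\xi''$, the exponents are
$$\Sigma(h_1)=\tfrac12-\tfrac12\log p+\Omega_1-\tfrac12h_1^2,$$
$$\Sigma(h_0,q|h_1)=\tfrac12+\tfrac12\log\frac r{\Delta_1}+\Omega_0-\tfrac12\mathbf v^T\mathsf C^{-1}\mathbf v, \tag{5}$$
$$\mathbf v=\begin{pmatrix}h_0-q^ph_1\\ \mu_0\end{pmatrix},\qquad \mathsf C=\begin{pmatrix}\Delta_0&\Delta_1\\ \Delta_1&\Delta_1/r+pk\end{pmatrix}.$$
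Indeed, under $\mathbb P_1$ the components of $\nabla H(x_0)$ orthogonal to both points have variance $\Delta_1/N$. The centered pair $\big(H(x_0)-q^ph_1,\ (x_0-qx_1)\cdot\nabla H(x_0)/r\big)$ has covariance $\mathsf C/N$ and must equal $\mathbf v$. Equation (5) is the formula of [5] in our variables. By construction, $\Sigma(h_1)+\Sigma(h_0,q|h_1)$ is symmetric in $h_0,h_1$.

We also need uniform estimates of the kind used in [14].

**Lemma 1.** *For every $A>0$ there are $L,K$ such that, for large $N$, with probability at least $1-e^{-AN}$:*

1. *the derivatives of $H$ of order at most five have norm at most $L$ on $|x|\le2$;*
2. *at every unit $x$, at most $K$ eigenvalues of $\nabla^2H(x)$ exceed $\mu_{\rm th}+\gamma$;*
3. *the spectral distribution of $\nabla^2H(x)$ is within $o(1)$ of $\varrho$, uniformly over unit $x$.*

*Proof.* Part 1 is the standard bound on the injective norm of a Gaussian tensor. For the GOE, the probability of $K$ eigenvalues at a fixed distance beyond the edge is at most $e^{-cKN}$ for large $N$ [3, Appendix A]. A fixed deviation of the spectral distribution has probability at most $e^{-cN^2}$ [17]. Take a union bound over a net of size $e^{O(N)}$, and extend to the sphere by part 1, interlacing and Weyl's inequality. ∎

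On this event, wherever $pH\ge\mu_{\rm th}+4\gamma$,
$$|\det\mathcal H|\le\det\max(|\mathcal H|,\gamma)=e^{N\Omega(pH)+o(N)}. \tag{6}$$
Almost surely there are at most $2p^N$ stationary points [18]. For $A$ large, events of probability $O(e^{-AN})$ can therefore be discarded from all our counts.

### B. The complexity at the marginal overlap

Call $(w,\zeta)$ *admissible* if $w>0$, the function $\zeta$ is positive on $[q^2,1]$, and $\zeta(s)+ws$ is nonincreasing. Set
$$\mathcal J(q;w,\zeta)=w\Big[h_0-q^ph_1-\frac12\int_{q^2}^1\big(\xi''\zeta+\zeta^{-1}\big)ds\Big].$$
Define $\bar q<q_{\rm ms}$ by $u(\bar q)=a_0+a$.

**Lemma 2.** *(i) On $[\bar q,1)$ we have $\Sigma(h_0,q|h_1)\le-I$, with equality at $q_{\rm ms}$.*

*(ii) For $0<|q|<1$ there are admissible pairs, with $w$ bounded for $|q|$ away from $1$, such that $\hat J(q)=\mathcal J(q;w,\zeta)$ extends continuously to $(-1,1)$ and satisfies $\hat J\ge I$. Equality holds only if $q^p=q_{\rm ms}^p$.*

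*Proof.* For $q\in[\bar q,1)$ take $\zeta=\ell$, where $\ell(s)=\chi_0+w(1-s)$ and $w$ is fixed by
$$\int_{q^2}^1(\xi''-\ell^{-2})\,ds=0. \tag{7}$$
This means $\ell(q^2)\chi_0\Delta_1=r$, or $\ell(q^2)=\phi q^{1-k}e^{a_0-u(q)}$. It follows that
$$wq^p=\frac{2\phi\,q^p\sinh a_0}{1-q^2}+\frac{\phi\,e^{a_0-u(q)}}k\sum_{j=1}^{k-1}(k-j)q^{2j},$$
which is positive and has positive derivative in $q$.

Let $\tilde h=h_{\rm th}\cosh(a_0-u(q))$. The function $s(\ell^{-1}+\xi''\ell)$ equals $ph_0$ at $s=1$ and $pq^p\tilde h$ at $s=q^2$. Its derivative is $p\xi''\ell+\ell(0)(\ell^{-2}-\xi'')$. By (7),
$$h_0-q^p\tilde h=\int_{q^2}^1\xi''\ell=w\Delta_0+\chi_0\Delta_1. \tag{8}$$
Equations (7) and (8) give $\mathbf v=\mathsf C(w,\chi_0)^T+\big(q^p(\tilde h-h_1),0\big)^T$. Substituting in (5),
$$\Sigma(h_0,q|h_1)=-\hat J(q)-\tfrac12(\mathsf C^{-1})_{11}\,q^{2p}(\tilde h-h_1)^2 .$$

With $\chi_0$ fixed, the partial derivatives of $\mathcal J(q;w,\ell)$ in $w$ and $q$ are $q^p(\tilde h-h_1)$ and $pwq^{p-1}(\tilde h-h_1)$. Hence
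$$\hat J'=(\tilde h-h_1)\,(wq^p)'.$$
The first factor is negative on $(\bar q,q_{\rm ms})$ and positive on $(q_{\rm ms},1)$. So $\hat J$ has a strict minimum at $q_{\rm ms}$, where (8) gives
$$\hat J=\frac w2(h_0-q^ph_1)-\frac12\log\frac{\ell(q^2)}{\chi_0}=I .$$
This proves (i), and with it the second equality in Theorem 1.

For $0<q<\bar q$, keep the pair chosen for $\bar q$ and extend it by $\zeta=e^{-a}/\sqrt{\xi''}$ on $s\le\bar q^2$. There $\frac12(\xi''\zeta+\zeta^{-1})=h_1(s^{p/2})'$, so $\hat J(q)=\hat J(\bar q)>I$. To check admissibility, note that $\log(\ell\sqrt{\xi''})$ is concave, equals $-a$ at $\bar q^2$, and by (7) is positive somewhere to the right. Its derivative at $\bar q^2$ is therefore positive. Thus the left derivative of $\zeta$ at $\bar q^2$ is below $-w$, and convexity of $\zeta$ on $s\le\bar q^2$ completes the check.

For $q<0$, use the pair chosen for $|q|$. This adds $w(|q|^p-q^p)h_1\ge0$ to $\hat J$. ∎

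### C. Gradient lines have bounded covering number

A gradient line could travel very far along an almost flat valley. We show that this has arbitrarily large exponential cost.

**Lemma 3.** *For all $A,\delta>0$ there is $n_1$ such that, for large $N$, with probability at least $1-2e^{-AN}$, no gradient line in $\{pH\ge\mu_{\rm th}+4\gamma\}$ contains $n_1$ points at mutual distances at least $\delta$.*

*Proof.* Work on the event of Lemma 1. For a small $\rho$ to be chosen, let
$$\mathcal V=\{x:\ pH(x)\ge\mu_{\rm th}+4\gamma,\ |g(x)|\le\rho^2\}.$$
Along a gradient line, $dH/dt=|g|^2$ and $|d\log|g|/dt|\le C$. The line therefore leaves $\mathcal V$ during at most $C\rho^{-4}$ of the time intervals $[j,j+1]$, and travels a bounded distance in each. It suffices to bound the number of $\delta$-separated points on a path inside $\mathcal V$.

For unit vectors $y_1,\dots,y_n$, define
$$r_j={\rm dist}^2\big(y_j,\ {\rm span}_{i<j}\,y_i\big),\qquad \Gamma_j=p\,{\rm dist}^2\big(y_j^{\otimes k},\ {\rm span}_{i<j}\,y_i^{\otimes k}\big),\qquad R_j=\sqrt{r_j/\Gamma_j}.$$
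Choose $\phi_-<\phi<\phi_+$ such that $R^{-1}+pkR\le\mu_{\rm th}+\gamma$ on $[\phi_-,\phi_+]$. Since $\Gamma_j\ge p[1-(1-r_j)^k]$, there is $r_*\in(0,\delta^2/4)$ such that $r_j=r_*$ implies $R_j\le\phi_+$. Call the sequence a *chain* if $r_j\ge r_*$ and $R_j\le\phi_+$ for all $j\ge2$. Call a step $j\ge2$ *costly* if also $R_j\ge\phi$.

*1. Chains with many costly steps are unlikely.* Fix $n$. Divide the compact range of the Gram matrix and of the values $\mu^{(j)}=pH(y_j)$ into finitely many cells. The estimates below hold up to factors $e^{\iota N}$, where $\iota\to0$ with $\rho$ and the cell size. Let $Z$ be the volume of the set of sequences in a slightly enlarged cell with all $|g(y_j)|\le\rho$. Let $|B_\rho|$ be the volume of an $N$-dimensional ball of radius $\rho$.

Suppose the cell contains a chain in $\mathcal V$. By Taylor's formula, $|g|\le\rho$ on the ellipsoid $\{v:|\max(|\mathcal H(y_j)|,\gamma)\,v|\le\rho-\rho^{3/2}\}$, in normal coordinates at $y_j$. By (6),
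$$Z\ge\prod_j|B_\rho|\,e^{-N\Omega(\mu^{(j)})}.$$

To bound $\langle Z\rangle$, reveal the gradients $\nabla H(y_j)$ in order. The volume available to $y_j$ is $(2\pi er_j/N)^{N/2}$. Given the earlier gradients, the components of $\nabla H(y_j)$ orthogonal to $y_1,\dots,y_j$ are independent with variance $\Gamma_j/N$. They lie in the required ball with probability at most $|B_\rho|(2\pi\Gamma_j/N)^{-N/2}$. The component along the new Gram–Schmidt direction is independent of these. It has variance $(\Gamma_j+pkr_j)/N$ and conditional mean $O(\rho)$, and it must equal $\mu^{(j)}\sqrt{r_j}+O(\rho)$. Hence
$$\langle Z\rangle\le\prod_j|B_\rho|\exp N\Big[\frac12+\log R_j-\frac{(\mu^{(j)})^2}{2(R_j^{-2}+pk)}\Big].$$

Let $\psi_\mu(R)=\log R+\frac12pkR^2-\mu R$. The bracket is at most $1+\psi_{\mu^{(j)}}(R_j)$, and $\Omega(\mu)=-1-\psi_\mu(\chi(\mu))$. By Markov's inequality, the probability of a chain in the cell has exponent at most
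$$\sum_j\big[\psi_{\mu^{(j)}}(R_j)-\psi_{\mu^{(j)}}(\chi(\mu^{(j)}))\big].$$
On $(0,\phi_+]$ the function $\psi_\mu$ is maximal at $\chi(\mu)$, and $\psi_\mu'\le-3\gamma$ on $[\phi_-,\phi_+]$. So the terms with $j\ge2$ are nonpositive, and each costly one is at most $-c_*$, where $c_*=3\gamma(\phi-\phi_-)$. The first term, with $R_1=p^{-1/2}$, is at most $p$. Fix $m$ with $c_*m\ge A+p+1$. For any $n$ and small enough $\rho$, the probability that $\mathcal V$ contains a chain of length at most $n$ with $m$ costly steps is at most $e^{-AN}$.

*2. A path with many separated points contains such a chain.* Take $b$ large and $\iota$ small, depending only on $p$ and $\delta$, and put $n=1+b+m$. Suppose a path has sufficiently many $\delta$-separated points. By Ramsey's theorem and positivity of Gram matrices, it contains $n'\ge n/\iota$ points $v_i$ whose mutual overlaps are all within $\iota/n$ of some $s\in[0,1-\delta^2/2]$.

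The $n$ largest eigenvalues of their Gram matrix sum to at most $n'(s+2\iota)$. Hence, relative to any sequence of length at most $n$, some $v_i$ has $r\ge1-s-2\iota>r_*$. If the sequence already contains $b$ of these points, comparing $v_i^{\otimes k}$ with the average of their tensor powers gives
$$\Gamma\le p\big[(1-s^k)(1+1/b)+3k\iota\big].$$
Since $1-s^k\le(1-s)(k-\delta^2/2)$, our choice of $b$ and $\iota$ then gives $R\ge\phi$.

Start with any point $y_1$ of the path, and at each stage consider such a $v_i$. If it has $R<\phi$, append it. This happens at most $b$ times. Otherwise follow the path from $y_1$ to $v_i$. After the last time at which $r=r_*$, the ratio $R$ varies continuously from at most $\phi_+$ to at least $\phi$. Some point of the path therefore gives a costly step, and we append it. We obtain $m$ costly steps using at most $n$ points. ∎

### D. Upper bound on the number of edges

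Let $\omega_1,\dots,\omega_d$ be independent Gaussian vectors of covariance $\mathbb 1/N$, independent of $H$. Define
$$V_0=\mathbb Rx_1,\qquad V_1=V_0+{\rm span}(\omega_1,\dots,\omega_d),\qquad V_{j+1}=V_j+{\rm span}\,\nabla H(V_j).$$
Since $H$ is a polynomial, the dimensions are bounded independently of $N$. We add independent random directions when needed to make them deterministic. We choose an orthonormal basis successively, as the spaces are revealed.

#### 1. Large deviations of the height

**Lemma 4.** *Let $x\in V_n$ be a unit vector with deterministic coordinates in this basis, and let $x\cdot x_1=q\ne0$. For admissible $(w,\zeta)$,*
$$\mathbb P_1\big(H(x)\ge h_0\big)\le e^{-N\mathcal J(q;w,\zeta)}.$$

*Proof.* Let $z_j$ be the projection of $x$ on $V_j$, and let $s_j=|z_j|^2$. Thus $s_0=q^2$ and $s_n=s_{n+1}=1$. Let $H_j$ be the part of $H$ of degree at least two in the coordinates orthogonal to $V_j$. By induction, $H_j$ has its unconditioned law given the auxiliary randomness and $\nabla H|_{V_j}$.

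Put $X_j=H_{j-1}(z_j)$, and let $Y_j$ be the component of $\nabla H(z_j)$ orthogonal to $V_j$. Only $H_{j-1}$ contributes to $Y_j$, because $\nabla H(V_{j-1})\subset V_j$. Given the past, $X_j$ and the coordinates of $Y_j$ are independent centered Gaussians, with variances
$$\frac1N\int_{s_{j-1}}^{s_j}(s_j-s)\xi''\,ds\qquad\text{and}\qquad\frac{D_j}N=\frac1N\int_{s_{j-1}}^{s_j}\xi''\,ds.$$
These variances are deterministic, so all the $X_j$ and $|Y_j|$ are independent. Since $H(z_j)-H(z_{j-1})=Y_{j-1}\cdot(z_j-z_{j-1})+X_j$ and $Y_0=0$,
$$H(x)\le q^ph_1+\sum_{j=1}^n\big(X_j+\sqrt{s_{j+1}-s_j}\,|Y_j|\big).$$

Let $t_j=w(s_{j+1}-s_j)/\zeta(s_j)$, which is less than one by admissibility. When $D_j>0$,
$$w\sqrt{s_{j+1}-s_j}\,|Y_j|\le\tfrac12w\zeta(s_j)D_j+t_j|Y_j|^2/(2D_j).$$
The $j$th term therefore contributes to $N^{-1}\log\langle e^{NwH(x)}\rangle_1$ at most
$$\frac w2\int_{s_{j-1}}^{s_j}\xi''\,[\zeta(s_j)+w(s_j-s)]\,ds-\frac12\log(1-t_j)\le\frac w2\int_{s_{j-1}}^{s_j}\xi''\zeta+\frac w2\int_{s_j}^{s_{j+1}}\zeta^{-1},$$
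where we used admissibility again. Sum over $j$ and apply Chernoff's bound. ∎

#### 2. Following a gradient line

**Lemma 5.** *For small $\delta$ and any $\iota>0$ there are $d,n$ with the following property for large $N$. Let $H$ satisfy the conclusions of Lemmas 1 and 3, and let a gradient line run from $x_1$ to $x_0$, with $pH(x_1)\ge\mu_{\rm th}+4\gamma$. Then ${\rm dist}(x_0,V_n)\le2\delta$ with probability at least $e^{-\iota N}$ over the auxiliary randomness.*

*Proof.* Call the line $x(t)$. Suppose $y\in V_j$ approximates $x(t)$ with error $v=x(t)-y$, where $|v|\le2\delta$. Let $B=\nabla^2H(y)$ and $f(\lambda)=(\lambda-\mu_{\rm th}-2\gamma)_+$. For small $\delta$, the matrix $f(B)$ has rank at most $K$.

Fix small $\tau,b>0$, and a polynomial $P$ with $|P-f|\le b\tau$ on $[-L,L]$. With a fresh vector $\omega$, set
$$y'=y+\tau\big[\nabla H(y)-pH(x(t))\,y+b^{-1}P(B)\omega\big].$$
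Since $BV_i\subset V_{i+1}$ for $i\ge j$, this point lies boundedly many levels further in the sequence of spaces.

The symmetric set $\mathcal S=\{z:|z|\le2,\ |f(B)z|\le b\tau\}$ has Gaussian probability tending to one. By the Cameron–Martin formula, $\omega\in bv+\mathcal S$ with probability at least $e^{-Nb^2}$. In that case $b^{-1}P(B)\omega=f(B)v+O(\tau)$, and the error at time $t+\tau$ is
$$v'=v+\tau\big[B-f(B)-pH(x(t))\big]v+O(\tau|v|^2+\tau^2).$$
The matrix in brackets is bounded and at most $-2\gamma$. Thus $|v'|\le(1-\gamma\tau)|v|+C\tau^2$. If $C\tau\le\gamma\delta/2$, a number $n_2$ of steps, independent of $b$, reduces the error from $2\delta$ to $\delta$.

Start from $y=x_1$ at a time $t_1$ with $|x(t_1)-x_1|\le\delta$. Given a $\delta$-approximation of $x(t_i)$, let
$$t'=\sup\{t:|x(t)-x(t_i)|\le\delta\}.$$
If $t'=\infty$, the approximation is within $2\delta$ of $x_0$ and we stop. Otherwise it is a $2\delta$-approximation of $x(t')$, and $n_2$ steps give a $\delta$-approximation at time $t_{i+1}=t'+n_2\tau$.

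The points $x(t_i)$ are $\delta$-separated. By Lemma 3 the procedure stops within $d=n_1n_2$ steps. Finally choose $b$ with $db^2\le\iota$. ∎

#### 3. Conclusion of the upper bound

Let $\mathcal Q\subset[-1,1]$ be closed. Let $\mathcal E$ be the event that the conclusions of Lemmas 1 and 3 hold, and that an edge counted by $\mathcal N_\eta$ leaves $x_1$ with overlap in $\mathcal Q$. Since $h_0>h_1$, Lemma 1 keeps this overlap away from $\pm1$, so the parameter $w$ of Lemma 2 is bounded.

By Lemma 5 and Fubini's theorem, $e^{-\iota N}\mathbb P_1(\mathcal E)$ is at most the probability that some point of a fixed $\delta$-net of the unit sphere of $V_n$ has height at least $h_0-O(\eta+\delta)$ and overlap within $O(\delta)$ of $\mathcal Q$. The net has bounded size and can be chosen to avoid zero overlap.

Apply Lemma 4 at each net point, with the pair from Lemma 2. Insert the result in (3), using (6) and the fact that a saddle has at most two edges. Letting $\eta,\delta,\iota\to0$, we obtain
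$$\lim_{\eta\to0}\limsup_{N\to\infty}\frac1N\log\big\langle\#\{\text{edges in }\mathcal N_\eta\text{ with overlap in }\mathcal Q\}\big\rangle\le\Sigma(h_1)-\inf_{\mathcal Q\cap(-1,1)}\hat J. \tag{9}$$
Since $\hat J\ge I$, this proves the upper bound in Theorem 1.

### E. Statistics of the conditioned landscape

#### 1. Mean and covariance

We now work under $\mathbb P_{01}$. The parameters $\pi=(q,h_0,h_1)$ vary near the point $\pi_*$ of Theorem 1, at which $q=q_{\rm ms}$. Write $x=z+y$, with $z$ in the plane $\mathcal P={\rm span}(x_0,x_1)$ and $y\perp\mathcal P$. Put $q_i=x\cdot x_i$ and
$$\alpha_0=\frac{q_0-qq_1}{1-q^2},\qquad \beta_0=\frac{q_0^k-q^kq_1^k}{1-q^{2k}}.$$
Define $\alpha_1,\beta_1$ by exchanging the indices. Then $z=\alpha_0x_0+\alpha_1x_1$.

Decompose $H=M(z)+\tilde H(x)$ into its mean and a centered field. By Gaussian regression, $M$ is the unique combination of $q_0^p$, $q_0^kq_1$, $q_0q_1^k$ and $q_1^p$ satisfying $\nabla M(x_i)=\mu_ix_i$. The covariance $N\langle\tilde H(x)\tilde H(x')\rangle$ is a polynomial in $z$, $z'$ and $Q=y\cdot y'$. Its derivative in $Q$ is
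$$\Gamma(z,z',Q)=p\Big[(z\cdot z'+Q)^k-\sum_iq_i(z)^k\beta_i(z')\Big].$$
The conditioning changes only the terms of degree at most one in $y$, whose Hessian has rank at most four. The conclusions of Lemma 1 therefore still hold, with adjusted constants and probability tending to one.

Define
$$F(z,\chi)=M(z)+\frac{1-|z|^2}{2\chi}+\frac{p\chi}2\Big(1-\sum_i\beta_iq_i^k\Big).$$
Suppose that $h_i=h_{\rm th}(\vartheta_i+\vartheta_i^{-1})/2$, with $\vartheta_0\vartheta_1=e^{-u(q)}$. At $\pi_*$ this holds with $\vartheta_0=e^{-a_0}$ and $\vartheta_1=e^{a}$. We claim that
$$\phi\,\partial M/\partial q_i=\beta_i/\vartheta_i+\vartheta_iq_i^{k-1}\alpha_i .$$
Both mixed derivatives of the right side equal $-q(\vartheta_0q_0^{k-1}+\vartheta_1q_1^{k-1})/r$. It is thus the gradient of a combination of the four monomials, and it takes the required values at $x_0$ and $x_1$. This proves the claim. Writing $\chi=\phi\theta$, we obtain the factorization
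$$\phi\,\frac{\partial F}{\partial q_i}=\big(1-\theta\vartheta_iq_i^{k-1}\big)\Big(\frac{\beta_i}{\vartheta_i}-\frac{\alpha_i}\theta\Big). \tag{10}$$

#### 2. The conditioned Hessians

Let $e=(x_0-qx_1)/\sqrt r$, and let $\sigma(\pi)$ be the second derivative of $\tau\mapsto F(x_1+\tau e,\chi_1)$ at zero.

**Lemma 6.** *We have $\sigma(\pi_*)=0$, and $\sigma$ takes positive values arbitrarily close to $\pi_*$. There is $c>0$ such that, with probability tending to one uniformly for $\pi$ near $\pi_*$:*

1. *$\mathcal H(x_0)\le-c$;*
2. *all eigenvalues of $\mathcal H(x_1)$ except the largest, $\lambda$, are at most $-c$;*
3. *$|\lambda|\le|\sigma|+o(1)$, and $\lambda\ge c\sigma-o(1)$ if $\sigma>0$;*
4. *a unit eigenvector $\nu$ for $\lambda$ satisfies $\nu\cdot e\ge c$ and $\nabla^3H(x_1)[\nu,\nu,\nu]\ge c$.*

*Proof.* For $z\in\mathcal P$, let $Y(z)$ be the component of $\nabla H(z)$ in $\mathcal P^\perp$. Then $Y(x_1)=0$ and $Y(z)\cdot Y(z')\to\Gamma(z,z',0)$. The block of $\mathcal H(x_1)$ on $\mathcal P^\perp$ is $B-\mu_1$, where $B$ is a GOE matrix independent of $Y$. This gives part 2 by interlacing.

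Set $v=e+(\mu_1-B)^{-1}\partial_eY(x_1)$, a vector of bounded norm. Then $\mathcal H(x_1)v=\sigma_Ne$, where $\sigma_N$ is the Schur complement. Concentration of Gaussian quadratic forms gives, at $x_1$,
$$\sigma_N=\partial_e^2M-\mu_1+\chi_1|\partial_eY|^2+o(1),$$
$$\nabla^3H[v,v,v]=\partial_e^3M+3\chi_1\,\partial_eY\cdot\partial_e^2Y+o(1).$$
In the second line, third derivatives with at least two indices in $\mathcal P^\perp$ contribute $o(1)$, since they are independent of $v$. The limits are the second and third derivatives at $\tau=0$ of
$$M(z)-\tfrac12\mu_1\tau^2+\tfrac12\chi_1\Gamma(z,z,0)=F(z,\chi_1)+O(\tau^4),\qquad z=x_1+\tau e .$$

On this line $q_1=1$ and $q_0=q+\sqrt r\,\tau$, and (10) becomes
$$\phi\,\frac{\partial F}{\partial q_0}=\frac{1-e^{-a}\vartheta_0q_0^{k-1}}r\Big[\vartheta_1\frac{q_0^k-q^k}{kq^{k-1}}-e^a(q_0-q)\Big].$$
At $\pi_*$ we have $\vartheta_1=e^a$. The bracket has a double zero at $q_0=q$ with positive coefficient, and the prefactor is positive. So $\sigma=0$ and the third derivative is positive.

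With the same $q$ and $h_1$, the choice $\vartheta_1=e^{-a}$, $\vartheta_0=e^{a-u}$ gives $\sigma<0$. Since $\sigma$ is affine in $h_0$, it changes sign at $\pi_*$.

For small $\sigma$, the identity $\mathcal Hv=\sigma_Ne$ and part 2 give $|\lambda|\le|\sigma_N|$ and $\nu=v/|v|+O(\sigma_N)$. Rayleigh's principle gives $\lambda\ge\sigma_N/|v|^2$. Parts 3 and 4 follow.

At $x_0$ the same computation applies with the indices exchanged and $a_0$ in place of $a$. At $\pi_*$ the prefactor is $(1-e^{-u}q^{k-1})/r>0$, and the bracket has slope $e^{-a_0}-e^{a_0}<0$. The Schur complement is negative, which proves part 1. ∎

#### 3. The two branches of the saddle

**Lemma 7.** *Assume the derivative bounds of Lemma 1, parts 2 and 4 of Lemma 6, and that $\lambda>0$ is small. The gradient line leaving $x_1$ along $\nu$ gains a height $h_*>0$ that does not depend on $\lambda$. The line leaving along $-\nu$ stays within $O(\lambda)$ of $x_1$.*

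*Proof.* Use normal coordinates $\tau\nu+v$ with $v\perp\nu$. By Euler's identity, the third derivative along the geodesic is $c_3=\nabla^3H(x_1)[\nu,\nu,\nu]\ge c$. The flow obeys
$$\dot\tau=\lambda\tau+\tfrac12c_3\tau^2+O(|\tau||v|+|v|^2+|\tau|^3),\qquad \tfrac d{dt}|v|\le-c|v|+O(\tau^2+|v|^2).$$
On both lines this gives $|v(t)|\le C\sup_{s\le t}\tau(s)^2$, until $|\tau|$ reaches a constant $\tau_0$. Whenever $|\tau|$ is at its running maximum, it follows that $\dot\tau\ge\lambda\tau+c\tau^2/4$.

Hence the first line increases up to $\tau_0$, gaining $\int|g|^2dt\ge{\rm const}\cdot\tau_0^3$. The second line cannot reach $\tau=-8\lambda/c$, where $\dot\tau$ would be positive. ∎

### F. Lower bound on the number of edges

#### 1. Equations for the end point

Let $x(t)$ be the gradient flow started at the deterministic point $(x_1+\delta e)/\sqrt{1+\delta^2}$.

**Lemma 8.** *For every $\iota>0$ there are $T,g_*>0$, independent of small $\delta$ and of $\pi$ near $\pi_*$, with the following property. For each fixed $t\ge T$, with probability tending to one,*
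$$|g(x(t))|\le g_*\quad\Longrightarrow\quad\big|\nabla_{z,\chi}F\big(z(t),\chi(pH(x(t)))\big)\big|\le\iota .$$

*Proof.* Write $\tilde H(x)=N^{-1/2}G\cdot\Psi(x)$, where $G$ is a standard Gaussian tensor and $\Psi(x)$ is a fixed orthogonal projection of $x^{\otimes p}$. Let $\Phi(t,s)$ be the propagator of the linearization of $\dot x=\nabla H-pHx$ in $\mathbb R^N$. Put $\mathcal R(t,s)=N^{-1}{\rm tr}\,\Phi(t,s)$. Differentiating the flow gives
$$\partial_Gx(t)=N^{-1/2}\int_0^t\Phi(t,s)\big(\mathbb 1-x(s)x(s)^T\big)D\Psi(x(s))^T\,ds .$$

Let $v(x)$ be either a fixed unit vector of $\mathcal P$ or the vector $y$. Put $U(x)=D\Psi(x)v(x)$, so that $v\cdot\nabla\tilde H=N^{-1/2}G\cdot U$. For $U=U(x(t))$, Gaussian integration by parts gives [19]
$$\big\langle(G\cdot U-{\rm div}_GU)^2\big\rangle\le\langle|U|^2\rangle+\big\langle\|\partial_GU\|_{\rm HS}^2\big\rangle .$$
The right side is $O(1)$. Indeed, $\partial_GU$ has rank at most $N$ and norm at most $CN^{-1/2}e^{Ct(1+\sup|H|)}$, and $\sup|H|$ has Gaussian tails uniformly in $N$.

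The matrix $D\Psi(x')^TDU(x)$ is a multiple of the identity plus a bounded matrix of bounded rank. The multiple is $v\cdot\nabla_z\Gamma$ in the first case and $(1+Q\partial_Q)\Gamma$ in the second. Taking traces, we obtain in probability
$$\nabla_z\tilde H(x(t))=\int_0^t\mathcal R(t,s)\,\nabla_z\Gamma\,ds+o(1),$$
$$y(t)\cdot\nabla\tilde H(x(t))=\int_0^t\mathcal R(t,s)\,(1+Q\partial_Q)\Gamma\,ds+o(1),$$
with $\Gamma$ evaluated at $\big(z(t),z(s),y(t)\cdot y(s)\big)$.

Along the flow, $pH\ge\mu_{\rm th}+3\gamma$. By Lemma 1, the linearization is a symmetric matrix at most $-2\gamma$, plus a matrix of bounded trace norm. Duhamel's formula gives $|\mathcal R(t,s)|\le e^{-2\gamma(t-s)}+o(1)$. For large $T$, times $s<t-T$ therefore contribute arbitrarily little.

If $|g(x(t))|\le g_*$, Gronwall's inequality gives $|x(s)-x(t)|\le Cg_*e^{CT}$ on $[t-T,t]$. For small $g_*$, we may then replace $x(s)$ by $x(t)$, and $\mathcal R(t,s)$ by $\int e^{(t-s)(\lambda-\mu)}d\varrho(\lambda)$, where $\mu=pH(x(t))$. The time integral of the latter is $\chi=\chi(\mu)$. Since $\nabla H=\mu x+g$, we find, up to arbitrarily small errors,
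$$\mu z=\nabla M+pk\chi\Big(z-\sum_i\beta_iq_i^{k-1}x_i\Big),\qquad \mu|y|^2=p\chi\Big(1-\sum_i\beta_iq_i^k\Big)+pk\chi|y|^2 .$$
As $\mu=\chi^{-1}+pk\chi$, these are the equations $\nabla_zF=0$ and $\partial_\chi F=0$. ∎

#### 2. Solution at the marginal overlap

**Lemma 9.** *At $\pi_*$, every stationary point of $F$ with $|z|\le1$ and $0<\chi<\chi_1$ has $z=x_0$, or $z=-x_0$ with $p$ even.*

*Proof.* Since $\theta<e^{-a}$, the first factor in (10) is positive for both indices. The equations reduce to
$$\theta\beta_i=\vartheta_i\alpha_i\quad(i=0,1),\qquad k(1-|z|^2)=\theta^2\Big(1-\sum_i\beta_iq_i^k\Big).$$
The identities $q\alpha_0+\alpha_1=q_1$ and $q^k\beta_0+\beta_1=q_1^k$ then give
$$q\,(\vartheta_1-q^{k-1}\vartheta_0)\,\alpha_0=q_1\,(\vartheta_1-\theta q_1^{k-1}),$$
where both parentheses are positive. If $q_1=0$, then $z=0$ and $\theta^2=k$, which is impossible. So $\alpha_0/q_1>0$, which means that $X=q_0/(qq_1)>1$.

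Suppose $\alpha_1\ne0$, and let $S(X)=\sum_{j=0}^{k-1}X^j$. The ratio $S(q^2X)/S(X)$ is an average of the decreasing numbers $q^{2j}$ with weights $X^j$, so it decreases in $X$. Therefore
$$\frac{\vartheta_1}{\vartheta_0}=\frac{\beta_1/\alpha_1}{\beta_0/\alpha_0}=\frac{S(q^2X)}{q^{k-1}S(X)}<\frac{S(q^2)}{kq^{k-1}}=e^{u(q)}=\frac1{\vartheta_0\vartheta_1}.$$
This contradicts $\vartheta_1=e^a>1$.

Hence $z=q_0x_0$. The last equation becomes $k(1-q_0^2)=\theta^2(1-q_0^{2k})\le k\theta^2(1-q_0^2)$, which forces $q_0=\pm1$. Finally, $\theta q_0^{k-1}=\vartheta_0>0$ excludes $q_0=-1$ for odd $p$. ∎

#### 3. Conclusion of the lower bound

Below, $-x_0$ is allowed only for even $p$, when it is a maximum of the same height as $x_0$. By Lemma 6, there is $\delta_0>0$ such that the flow started within $\delta_0$ of $\pm x_0$ converges to that point.

By Lemma 9 and compactness, there are $\iota>0$ and a neighborhood of $\pi_*$ on which the following holds. A unit vector with $h_1+h_*/2\le H\le L$ and $|\nabla_{z,\chi}F|\le\iota$ lies within $\delta_0/2$ of $\pm x_0$. Take the corresponding $T$ and $g_*$ from Lemma 8.

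Fix $\pi$ in this neighborhood with $\sigma(\pi)>0$. With probability tending to one, $x_1$ is an index-one saddle whose spectral gaps are bounded below independently of $N$. Let $x^+$ be its gradient line along $\nu$. After leaving a small fixed ball around $x_1$, this line gains $h_*$ in a bounded time, by the proof of Lemma 7.

Since $\nu\cdot e\ge c$, the standard cone estimates at a hyperbolic point apply to $x(t)$. It leaves the same ball after a time of order $\log(1/\delta)$, at distance $O(\delta)$ from $x^+$. The constants depend only on the gaps and on $L$. For small $\delta$, it then follows $x^+$ as closely as we wish for any prescribed bounded time.

Once $x(t)$ has passed the height $h_1+h_*/2$, one of the next $Cg_*^{-2}$ integer times has $|g|\le g_*$. Only boundedly many integer times can occur here, so Lemma 8 applies to all of them simultaneously. At that time $x(t)$ is within $\delta_0/2$ of $\pm x_0$. Hence $x^+$ comes within $\delta_0$ of this maximum and converges to it.

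Thus the pair $(x_0,x_1)$ yields an edge with probability tending to one. By Lemmas 1 and 6, also $|\det\mathcal H(x_i)|=e^{N\Omega_i+o(N)}$ in probability. Integrate (4) over an open set of such parameters, arbitrarily close to $\pi_*$. Each edge is counted at most twice. By Fatou's lemma and Lemma 2(i), for every $\eta>0$,
$$\liminf_{N\to\infty}\frac1N\log\langle\mathcal N_\eta\rangle\ge\Sigma(h_1)-I .$$
This completes the proof of Theorem 1. ∎

### G. Dominant edges and behavior near the threshold

*Proof of Theorem 2.* By (9), Lemma 2(ii) and the lower bound, edges with $q^p$ outside any fixed neighborhood of $q_{\rm ms}^p$ contribute an exponentially small fraction. This gives property 1. For even $p$, replace $x_0$ by $-x_0$ if necessary. We may then assume that $\pi$ is close enough to $\pi_*$ that $|\sigma|\le\iota$, for a small $\iota$ of our choice.

Under $\mathbb P_{01}$, the derivative bounds and the conclusions of Lemma 6 have probability at least $1/2$. By Gaussian isoperimetry, except with probability $e^{-N\iota^2/2}$, the tensor $G$ is within $\iota\sqrt N$ of one for which they hold. Such a change alters the derivatives of $H$ by $O(\iota)$. So $|\lambda|=O(\iota)$, and parts 2 and 4 of Lemma 6 persist with $c/2$ in place of $c$.

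By Lemma 7, one line of the saddle then stays within $O(\iota)$ of it. This line is not the edge being counted, whose gain is close to $h_0-h_1$. Properties 2 and 3 therefore hold for small $\iota$. By (4), (6) and Lemma 2(i), the exceptions have exponent at most $\Sigma(h_1)-I-\iota^2/2$ as $\eta\to0$. ∎

*Proof of the Corollary.* Put $w_0=(p-2)\phi/2$. We have $-\Sigma'(h)=h-p\chi(ph)$, which tends to $2w_0$ as $h\to h_{\rm th}$.

At $q_{\rm ms}$, the function $\mathcal J(q;w,\ell)$ is stationary in $q$, in $w$ and, by (7), in $\ell(1)$. Therefore
$$\frac{\partial I}{\partial h_0}=w=\phi\,\frac{q^{2-p}e^a-e^{-a_0}}{1-q^2}\ge\phi\,\frac{q^{2-p}-1}{1-q^2}\ge w_0 .$$
As $h_0\downarrow h_1$, Eq. (1) tends to $\frac12\sinh2a-a\ge0$, because $u(q)=O((1-q)^2)$. Hence $I\ge w_0(h_0-h_1)$. Uniformly in $h_1$, as $h_0\downarrow h_{\rm th}$,
$$\kappa(\epsilon|\epsilon_0)=\Sigma(h_1)-\Sigma(h_0)-I\le(w_0+o(1))(h_0-h_{\rm th}).$$
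In the limit $a\to0$ we have $a_0=u(q)=O((1-q)^2)$, so $w\to w_0$ as $h_0\downarrow h_{\rm th}$. The last bound is therefore attained, which proves (2).

By Hölder's inequality and Theorem 1, the exponent of $\langle\sum\deg^j\rangle$ is at least $\Sigma(\epsilon_0)+j\kappa(\epsilon_0)$. For $j>2$ and $\epsilon_0$ close to the threshold, (2) shows that this exceeds $\Sigma(\epsilon_{\rm th})$. The average total numbers of minima and of index-one saddles both have exponent $\Sigma(\epsilon_{\rm th})$ [3]. Since each saddle has at most two edges, both remaining claims follow. ∎
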